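# Element Growth in Augmented System Factorizations with Few Constraints and Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point codes for linear programming often factor an augmented matrix built from an $m\times n$ constraint matrix and a positive diagonal matrix of weights. The backward error of this factorization depends on the growth of the entries other than the weights. We determine the order of the logarithm of the worst-case growth, over all constraint matrices, weights, and orderings, for $2\le m\le n$, in exact arithmetic and with fixed pivoting parameters. The order is $n$ for the Bunch-Kaufman algorithm, even when $m=2$. It is $\log n+\log^2m$ for the Bunch-Parlett algorithm and its sparse variant. For rook pivoting, and for the class of all factorizations with bounded multipliers, it is
$$\Bigl(1+\frac{\log m}{\log(2\log n/\log m)}\Bigr)\log n,$$
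so that this growth is polynomial in $n$ exactly when $m$ is polylogarithmic in $n$. For totally unimodular constraints, bounded multipliers give growth $O(n)$, while Bunch-Kaufman growth can still be exponential.

## 1 Introduction

This paper concerns the constants in the error analysis of interior-point steps. For a linear program with $m$ equality constraints and $n$ nonnegative variables, the step can be found by factoring
$$T=\begin{bmatrix}0&A\\A^T&-D\end{bmatrix},\tag{1}$$
where $D=X^{-1}S$ is diagonal and some of its entries are huge. Wright [16] explained why the huge entries are harmless. Near the solution of a nondegenerate problem, the Bunch-Kaufman, Bunch-Parlett, and sparse Bunch-Parlett algorithms all have backward errors of order $\mathbf u$, the unit roundoff, except for small *relative* errors in the large diagonals. This property is Condition 1 of [16]. The analysis suppresses $m$ and $n$, and it reaches the same conclusion for all three algorithms.

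We ask how the growth behind Condition 1 depends on the dimensions when the weights are arbitrary. The usual estimate is exponential in $m+n$. Linear programs often have far more variables than constraints, so it matters whether $n$ belongs in the exponent. We find three different answers.

1. For Bunch-Kaufman it does. Two constraints suffice for growth exponential in $n$.

2. For Bunch-Parlett and sparse Bunch-Parlett it does not. The growth is at most $n^{O(1)}m^{O(\log m)}$, with a degree in $n$ that is independent of $m$. For the sparse algorithm, the proof uses the minimum-degree rule, which was introduced only to limit fill-in.

3. A bound on the multipliers, with no control of the pivot order, gives an intermediate rate. The growth is polynomial in $n$ for each fixed $m$, but the degree cannot be bounded independently of $m$. We determine the exponent to within a constant factor.

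For instance, if $m\approx2^{\sqrt{\log n}}$, the three worst cases are respectively exponential, polynomial, and $n^{\Theta(\sqrt{\log n}/\log\log n)}$. As is customary for growth factors, these results refer to exact arithmetic. The bad examples have graded weights, so they do not conflict with [16], where the weights form two clusters.

The classical growth factor is measured against the largest entry of the matrix. Quasi-polynomial bounds for it are due to Wilkinson [14] for complete pivoting, Bunch [3] for Bunch-Parlett pivoting, and Foster [9] for rook pivoting. Shah and Urschel [12] recently proved a quasi-polynomial lower bound for complete pivoting, and our lower bound $m^{\Omega(\log m)}$ in the second item is deduced from theirs. Our upper bounds adapt the idea of Wilkinson and Foster that a determinant limits the number of large pivots.

Their bounds do not apply directly, because the largest entry of (1) is typically a weight, and Condition 1 requires growth to be measured against $A$ alone. Bounded multipliers do not control this kind of growth in general. With $e$ the vector of ones, the positive definite matrix $\operatorname{diag}(2,4,8,\dots)-ee^T$ has multipliers of magnitude one, yet its off-diagonal entries double at every step.

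Druinsky and Toledo [7] showed that the exponential Bunch-Kaufman bound is essentially attained by general symmetric matrices. Ashcraft, Grimes, and Lewis [1] studied the harm done by its unbounded multipliers and proposed the symmetric rook strategy. Forsgren, Gill, and Shinnerl [8] analyzed barrier systems in which the large diagonals are eliminated first; we shall see that this order has a real effect on growth. De Niet and Wubs [6] bounded the growth for a network-like class of saddle-point matrices under a specially constructed ordering.

## 2 Definitions and Assumptions

Throughout, $2\le m\le n$, and the weights $D_j$ are arbitrary positive numbers. Every such $D$ occurs in an interior-point method: the point $x=\sqrt\mu D^{-1/2}e$, $s=\sqrt\mu D^{1/2}e$ is on the central path when $b=Ax$ and $c=s$. We write $\|\cdot\|_{\max}$ for the largest magnitude of an entry and scale (1) so that $\|A\|_{\max}=1$. The first $m$ indices of (1) are called *constraints* and the others *variables*.

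A step of the factorization chooses a nonsingular $1\times1$ or $2\times2$ principal submatrix $E$ of the current matrix $T_t$ and performs
$$T_t=\begin{bmatrix}E&C^T\\C&\hat T\end{bmatrix}\quad\longmapsto\quad T_{t+1}=\hat T-CE^{-1}C^T,$$
after a symmetric permutation. The entries of $CE^{-1}$ are the *multipliers*. The factorization is *$M$-bounded*, where $M\ge1$, if no multiplier exceeds $M$ in magnitude. We allow a factorization to stop early, so $A$ need not have full rank, and examples may be padded with zero rows and columns.

Let $D^{(t)}$ contain the original weights of the variables that remain in $T_t$, and write
$$T_t=Z_t-\begin{bmatrix}0&0\\0&D^{(t)}\end{bmatrix},\qquad Z_t=\begin{bmatrix}G_t&F_t\\F_t^T&-K_t\end{bmatrix}.\tag{2}$$
Initially $G_0=0$, $K_0=0$, and $F_0=A$.

**Definition 1.** The *growth* of the factorization is $\gamma=\max_t\|Z_t\|_{\max}$. The *worst-case growth* of an algorithm is the supremum of $\gamma$ over $A$, $D$, the initial symmetric ordering, and the resolution of ties.

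We use the pivot rules as they are stated in [16], together with rook pivoting. Fix $\delta\in(0,1)$, and let $\chi_i$ be the largest off-diagonal magnitude in column $i$ of the current matrix.

*Bunch-Kaufman* [4]. Let $|T_{r1}|=\chi_1$. Use $T_{11}$ if $|T_{11}|\ge\delta\chi_1$ or $\chi_r|T_{11}|\ge\delta\chi_1^2$. Otherwise use $T_{rr}$ if $|T_{rr}|\ge\delta\chi_r$. Otherwise use the block on $\{1,r\}$.

*Bunch-Parlett* [5]. Use the largest diagonal entry if its magnitude is at least $\delta\max_i\chi_i$. Otherwise use the $2\times2$ block that contains the largest off-diagonal entry.

*Sparse Bunch-Parlett* [10]. The degree $n_i$ is the number of off-diagonal nonzeros in row $i$. Put $\hat n_{ij}=\min(n_i+n_j-4,\bar n-2)$, where $\bar n$ is the order of the matrix. For $r=1,2,\dots$, accept a diagonal entry of degree $r$ if $\chi_i\le(2/\delta)|T_{ii}|$. Failing that, accept a block $E$ on $\{i,j\}$ that contains a diagonal entry of degree $r$, satisfies
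$$|E^{-1}|\begin{bmatrix}\chi_i\\\chi_j\end{bmatrix}\le\begin{bmatrix}1/\delta\\1/\delta\end{bmatrix},\tag{3}$$
and meets the appropriate cost limit:
$$\begin{array}{ll}(n_i-1)(n_j-1)\le(r-1)^2&\text{if }T_{ii}=T_{jj}=0,\\(n_i-1)(\hat n_{ij}+1)\le(r-1)(2r-3)&\text{if }T_{ii}=0\ne T_{jj},\\ \hat n_{ij}^2\le(2r-4)^2&\text{if }T_{ii}T_{jj}\neq0.\end{array}\tag{4}$$

*Rook pivoting* [1]. We need only two facts: this rule accepts $T_{11}$ whenever $|T_{11}|\ge\delta\chi_1$, and its multipliers are bounded in terms of $\delta$.

The last three rules are $M$-bounded with $M=\max(2/\delta,1/(1-\delta))$. Constants in the order notation depend only on $\delta$ and $M$, and $\Theta$ denotes a two-sided estimate. Define
$$\psi(m,n)=1+\frac{\log m}{\log(2\log n/\log m)},$$
and note that $\psi(m,n)=O(\log m)$.

**Theorem 2.1.** *For $2\le m\le n$, in exact arithmetic, the logarithm of the worst-case growth is*

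*(a) $\Theta(n)$ for the Bunch-Kaufman algorithm;*

*(b) $\Theta(\psi(m,n)\log n)$ for rook pivoting, and for the class of all $M$-bounded factorizations;*

*(c) $\Theta(\log n+\log^2m)$ for the Bunch-Parlett and sparse Bunch-Parlett algorithms.*

The three parts are proved in Sections 4, 5, and 6. Observe that $\psi(m,n)$ is bounded precisely when $m\le(\log n)^{O(1)}$.

## 3 The Reduced Matrices

We drop the subscript $t$ and use a prime for the result of a step. The first lemma is a form of the familiar inheritance of quasidefiniteness [13].

**Lemma 3.1.** *The matrices $G$ and $K$ are positive semidefinite at every step.*

*Proof.* Let a hat denote deletion of the pivot index. A $1\times1$ pivot on variable $j$ has magnitude $d=D_j+K_{jj}$. If $a$ and $k$ are the remaining parts of the $j$th columns of $F$ and $K$, then
$$G'=G+aa^T/d,\qquad F'=\hat F-ak^T/d,\qquad K'=\hat K-kk^T/d.\tag{5}$$
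Since $d\ge K_{jj}$, we have $K'\succeq0$. A $1\times1$ pivot on a constraint replaces $G$ by a Schur complement and adds a semidefinite matrix to $K$. Every $2\times2$ pivot has a nonzero diagonal entry, because it either contains a variable or is a nonsingular block of $G$. It is therefore equivalent to two $1\times1$ pivots. ∎

In an $M$-bounded factorization, consider a $2\times2$ pivot with a diagonal entry at least as large in magnitude as its off-diagonal entry. We split it into two $1\times1$ pivots, taking the larger diagonal first. A row of multipliers $(\ell_1,\ell_2)$ becomes $(\ell_1+\ell_2E_{12}/E_{11},\ell_2)$, so all multipliers are now bounded by $\bar M=2M$. Splitting cannot decrease $\gamma$. By Lemma 3.1, only three kinds of steps remain:

- a *variable step*, given by (5), of size $d=D_j+K_{jj}$;
- a *single constraint step*, of size $w=G_{ii}$;
- a *mixed step* on a constraint $i$ and a variable $j$, of size $w=|F_{ij}|$, in which $G_{ii}<w$ and $D_j+K_{jj}<w$.

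We call the last two kinds *constraint steps*. There are at most $m$ of them. Let $W$ be the maximum of $1$ and their sizes.

If $Z'$ is padded with zeros in the eliminated positions, a constraint step gives
$$Z-Z'=\ell E\ell^T+D_je_je_j^T.\tag{6}$$
Here $\ell$ is the block column of the unit triangular factor, and the last term is present only for a mixed step. The entries of (6) are at most $4\bar M^2w$ in magnitude.

**Lemma 3.2.** *An $M$-bounded factorization has $\gamma\le13n^2m\bar M^4W$.*

*Proof.* Variable steps do not increase the diagonal of $K$, so $\|K\|_{\max}\le4m\bar M^2W$. By (5), a variable step changes $F$ by at most $\bar M\|K\|_{\max}$, so $\|F\|_{\max}\le9nm\bar M^3W$. It changes $G$ by at most $\bar M\|F\|_{\max}$. Adding the contributions of all steps gives the result. ∎

We now relate $\gamma$ to Condition 1.

**Proposition 3.3.** *A complete $M$-bounded factorization $PTP^T=L\mathcal EL^T$ satisfies*
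$$P^T|L||\mathcal E||L|^TP\le\operatorname{diag}(0,D)+6(m+n)M^2\gamma\,ee^T.$$

*Proof.* Consider a $2\times2$ pivot $E$ before splitting, and a row $\ell$ of its multipliers. The entries of $\ell E$ and the entry $E_{12}$ are at most $\gamma$ in magnitude. Hence $|\ell_1E_{11}|$ and $|\ell_2E_{22}|$ are at most $(1+M)\gamma$, and the entries of $|\ell||E|$ are at most $3M\gamma$. The pivot therefore contributes at most $6M^2\gamma$ to each entry, apart from its own weights. The same bound is immediate for a $1\times1$ pivot. ∎

Higham [11] shows that, if the $2\times2$ systems are solved with small componentwise backward error, the backward error of the whole solution process is at most
$$O(m+n)\,\mathbf u\,\bigl(|T|+P^T|L||\mathcal E||L|^TP\bigr)$$
to first order in $\mathbf u$, with $L$ and $\mathcal E$ the computed factors. To that order, and identifying computed with exact factors, the constant in Condition 1 is $O(n^2\gamma)$. This is the reason for Definition 1; nothing below depends on it.

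## 4 The Bunch-Kaufman Factorization

*Proof of Theorem 2.1(a).* Each Bunch-Kaufman step changes the remaining entries by at most $\max(1/\delta,2/(1-\delta))\max_i\chi_i$; this is the growth argument of [4]. Since $\chi_i\le\|Z\|_{\max}$, we have $\log\gamma=O(m+n)=O(n)$.

For the lower bound, let every entry of $A$ equal one, and order the variables first. Put
$$g_j=\delta^{-1}(1+1/\delta)^{j-1},\qquad D_1=\delta,\qquad D_{j+1}=\delta/g_j.$$
The first diagonal is accepted, and it produces $G=g_1ee^T$. Suppose that $G=g_jee^T$ after $j$ steps. The next column has $\chi_1=1$, and $r$ is a constraint. Since $m\ge2$, we have $\chi_r=g_j$. Thus $\chi_r|T_{11}|=\delta\chi_1^2$, the diagonal is accepted, and $G'=g_{j+1}ee^T$. Hence $\gamma\ge(1+1/\delta)^{n-1}$. ∎

The effect appears on small problems. Take the $2\times29$ matrix and weights
$$A=\begin{bmatrix}1&\cdots&1&1\\1&\cdots&1&0\end{bmatrix},\qquad D=\operatorname{diag}(1,1,2^{-1},\dots,2^{-26},2^{27}),$$
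with the variables ordered first. The matrix $T$ is nonsingular, and these weights belong to a central point with $\mu=2^{-27}$ and $x,s\le e$.

In IEEE double precision the first 28 steps are exact and give $G=2^{27}ee^T$. The next step adds $2^{-27}$ to $G_{11}$, and this addition is lost to rounding. The last pivot is then exactly zero. The algorithm has in effect formed the normal equations, and it breaks down at $\mu\approx7\times10^{-9}$.

## 5 Factorizations with Bounded Multipliers

By Lemma 3.2, it suffices to bound the sizes of the constraint steps. We use a potential that large constraint steps must reduce. The variable steps, although there may be $n$ of them, increase it by only a constant in total.

For $S\succeq0$ and $\beta>0$, write $f_\beta(S)=\log\det(I+S/\beta)$.

**Lemma 5.1.** *(i) Let $Y$ and $Y'$ have positive semidefinite symmetric parts. If $Y'-Y$ has rank at most $k$ and $2$-norm at most $\eta$, then*
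$$|\log\det(I+Y')-\log\det(I+Y)|\le k\log(1+\eta).$$

*(ii) Let $S\succeq0$, and let $S'$ be the Schur complement of the $(j,j)$ entry in $S+D_je_je_j^T$. Then*
$$f_\beta(S')-f_\beta(S)\le\log\min\Bigl(1,\frac{\max(\beta,D_j)}{D_j+S_{jj}}\Bigr).$$

*Proof.* For (i), we have $\|(I+Y)^{-1}\|_2\le1$, so the ratio of the determinants is at most $(1+\eta)^k$. The reverse inequality follows by symmetry.

For (ii), let $s$ be the off-diagonal part of column $j$, and put $q=S_{jj}-s^T(\hat S+\beta I)^{-1}s\in[0,S_{jj}]$. Taking Schur complements gives
$$\exp\bigl(f_\beta(S')-f_\beta(S)\bigr)=\frac{\beta(D_j+q)}{(\beta+q)(D_j+S_{jj})},$$
and both bounds follow. ∎

The next theorem allows some variables to be left out of the count, which will be essential in Section 6.

**Theorem 5.2.** *Consider an $M$-bounded factorization, split as in Section 3. Let $\mathcal X$ be a set of variables that includes all those used in mixed steps. Suppose that each step on a variable outside $\mathcal X$ changes the remaining entries by at most $\tau$, where $\tau\ge1$. If $\nu\ge m+|\mathcal X|$, then*
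$$\log W\le\log(n\tau)+O(\psi(m,\nu)\log\nu).$$

*Proof.* In this proof, $F$ and $K$ are restricted to the variables in $\mathcal X$. Put $\rho=9m\bar M^2$ and $\zeta=\nu^3\bar M^2\rho^2$. For any $\theta\ge n\nu\tau$, define three scales
$$\alpha=\rho^2\theta,\qquad\beta=\nu\alpha,\qquad\omega=\nu^2\bar M^2\beta=\zeta\theta,$$
and the potential
$$\Phi=f_\omega(G)+f_\beta(S)\ge0,\qquad S=K+F^T(G+\alpha I)^{-1}F.$$
Initially $\Phi\le m\nu/(\alpha\beta)\le1$. With $\Sigma=\operatorname{diag}(\alpha I,\beta I)$, block elimination gives the alternative form
$$\Phi=f_\omega(G)-f_\alpha(G)+\log\det(I+Y),\qquad Y=\Sigma^{-1/2}\begin{bmatrix}G&F\\-F^T&K\end{bmatrix}\Sigma^{-1/2}.\tag{7}$$
The symmetric part of $Y$ is positive semidefinite. We bound the change $\Delta\Phi$ in four cases.

*Case 1: a variable outside $\mathcal X$.* The restricted matrix changes by a term of rank one and norm at most $\nu\tau$. By (7) and Lemma 5.1(i), $\Delta\Phi\le3\nu\tau/\alpha$. These steps contribute at most $3$ in total.

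*Case 2: a variable $j\in\mathcal X$.* Schur complements do not depend on the order of elimination. Applying this fact to
$$\begin{bmatrix}G+\alpha I&F\\F^T&-K-D_je_je_j^T\end{bmatrix}$$
shows that $S$ changes as in Lemma 5.1(ii). In particular, $f_\beta(S)$ does not increase. By (5),
$$\exp\Delta f_\omega(G)=1+\frac{a^T(G+\omega I)^{-1}a}{d}\le1+\frac{a^T(G+\alpha I)^{-1}a}{d}=\frac{D_j+S_{jj}}{d}.$$
Combining this with Lemma 5.1(ii), we obtain
$$\exp\Delta\Phi\le\max(\beta,D_j)/d.\tag{8}$$
So far we have not used the bound on the multipliers.

If $d\ge\beta$, then (8) gives $\Delta\Phi\le0$. If $d<\beta$, then
$$\Delta\Phi\le\Delta f_\omega(G)\le\frac{\|a\|_2^2}{d\omega}\le\frac{m\bar M^2\beta}{\omega}\le\frac1\nu.$$
These steps contribute at most $1$ in total.

*Case 3: a constraint step with $w\le\alpha$.* Padding with zeros does not alter the determinants in (7). By (6), $Y$ changes by a matrix of rank at most $3$ and norm at most
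$$4\bar M^2w\,(m/\alpha+\nu/\beta)\le8m\bar M^2w/\alpha.$$
The change in $G$ has rank at most $2$ and norm at most $4m\bar M^2w$. Therefore
$$\Delta\Phi\le7\log(1+8m\bar M^2w/\alpha)\le7\log\rho.$$
A step with $w\le\theta$ contributes at most $7/\rho$, so all such steps together contribute at most $1$.

*Case 4: a constraint step with $w>\alpha$.* We claim that
$$\Delta\Phi\le3\log\rho-\log^+(w/\omega),\tag{9}$$
where $\log^+=\max(\log,0)$.

First consider a $1\times1$ pivot on constraint $i$, assuming only that
$$G\succeq\alpha\ell\ell^T\quad\text{for some vector $\ell$ with }\ell_i=1,\ \|\ell\|_\infty\le\bar M.\tag{10}$$
Let $H=G+\alpha(I-e_ie_i^T)$. By the same commutation of Schur complements, $S'=K+F^TH^{-1}F$. For any vector $v$, the Cauchy-Schwarz inequality gives
$$v_i^2=\Bigl(\ell^Tv-\sum_{k\ne i}\ell_kv_k\Bigr)^2\le(1+m\bar M^2)\,\frac{v^THv}{\alpha}.$$
Thus $G+\alpha I\preceq\rho H$, and so $S'\preceq\rho S$. Since $S'-S$ has rank at most one,
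$$\Delta f_\beta(S)\le\log\rho.\tag{11}$$
Moreover, $G_{ii}\det(G'+\omega I)=\det(G+\omega(I-e_ie_i^T))\le\det(G+\omega I)$, so
$$\Delta f_\omega(G)\le\log(\omega/G_{ii}).\tag{12}$$

A single constraint step with $w>\alpha$ satisfies (10), with $\ell$ its column of the triangular factor.

Regard a mixed step as a variable step of size $d<w$ followed by a pivot on constraint $i$. The column $a$ in (5) has $|a_i|=w$ and $\|a\|_\infty\le2Mw$. After the variable step, $G\succeq aa^T/d$. Hence (10) holds with $\ell=a/a_i$, and the new diagonal entry satisfies $G_{ii}\ge w^2/d$.

For both kinds of step, therefore, $f_\beta(S)$ increases by at most $\log\rho$. If $w<\omega$, then (6) and Lemma 5.1(i) give $\Delta f_\omega(G)\le2\log\rho$, and (9) follows. If $w\ge\omega$, then (11) and (12) prove (9) for a single constraint step. For a mixed step we also use (8) and $\max(\beta,D_j)\le w$, which give
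$$\exp\Delta\Phi\le\frac wd\cdot\rho\cdot\frac{\omega d}{w^2}=\frac{\rho\omega}w.$$
This proves (9).

Now let $N(\theta)$ be the number of constraint steps of size greater than $\theta$. We sum the four cases and use $\Phi\ge0$ to obtain
$$\sum_{\text{constraint steps}}\log^+\frac w{\zeta\theta}\le6+7N(\theta)\log\rho.\tag{13}$$
If $N(\theta)\ge1$, the right side is at most $13N(\theta)\log\rho$. Each step with $w>\zeta^{27}\theta$ contributes at least $26\log\zeta$ to the left side. Consequently,
$$N(\zeta^{27}\theta)\le\frac{\log\rho}{2\log\zeta}\,N(\theta),$$
and this inequality is trivial if $N(\theta)=0$.

We start from $N(n\nu\tau)\le m$ and iterate, obtaining
$$W\le n\nu\tau\,\zeta^{27k},\qquad k=1+\Bigl\lfloor\frac{\log m}{\log(2\log\zeta/\log\rho)}\Bigr\rfloor.$$
Finally, $\log\zeta=O(\log\nu)$, while $2\log\zeta/\log\rho$ is at least $4$ and at least a constant multiple of $\log\nu/\log m$. Hence $k=O(\psi(m,\nu))$. ∎

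The proof also applies when $G_0$ and $K_0$ are positive semidefinite with entries at most $1$ in magnitude, as for regularized systems and convex quadratic programs. The initial potential is then at most $m/\omega+\nu/\beta+m\nu/(\alpha\beta)\le1$, and Lemma 3.2 changes only by a constant factor.

The matching lower bound comes from the following construction, whose proof is in the Appendix.

**Theorem 5.3.** *Let $h\ge16$ be a power of two, let $s\ge2$ be even, and let $k\ge1$. Put $R=(h/4)^{s/2}$ and $m_0=h(s+1)^k$. There is a matrix (1) with $m_0$ constraints and at most $(m_0R)^3$ variables, and an ordering of it, for which elimination with the leading $1\times1$ pivots is $1$-bounded and reaches growth at least $R^k$.*

*Proof of Theorem 2.1(b).* For the upper bound, apply Theorem 5.2 with all variables in $\mathcal X$, $\tau=1$, and $\nu=m+n$, and then use Lemma 3.2.

For the lower bound, a single row of ones with $D=I$ and the variables ordered first gives $\gamma\ge n$. This suffices when $m$ is bounded. Otherwise, put $m_1=\min(m,n^{1/6})$ and choose

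- $h$, the largest power of two not exceeding $m_1^{1/2}$;
- $s$, the largest even integer with $R=(h/4)^{s/2}\le n^{1/6}$;
- $k=\lfloor\log(m_1/h)/\log(s+1)\rfloor$.

Then $m_0\le m$, $(m_0R)^3\le n$, and $R\ge n^{1/12}$. Since $\log h=\Theta(\log m)$, we have $s=O(\log n/\log m)$, and hence $k+1\ge c\,\psi(m,n)$ for some constant $c>0$. The two examples together give worst-case growth at least $\max(n,n^{k/12})$. Both are $1$-bounded, and rook pivoting accepts all their pivots in the given order. ∎

## 6 The Bunch-Parlett and Sparse Bunch-Parlett Factorizations

These two algorithms do better than Theorem 2.1(b) suggests, because they eliminate most variables of large weight before those variables can interact.

We say that variable $j$ is *touched* if, at some step before splitting, the pivot contains a constraint $i$ with $F_{ij}\ne0$. By induction, a variable that has not yet been touched has a zero row in $K$, and its entries in $F$ are the original entries of $A$.

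**Theorem 6.1.** *Let $\tau_0\ge1$. Suppose that an $M$-bounded factorization touches at most $h$ variables with $D_j>\tau_0$. Then*
$$\log\gamma=O\bigl(\log(n\tau_0)+\log m\,\log(m+h)\bigr).$$

*Proof.* We first count the variable steps with $D_j\le\tau_0$ and $d>2\tau_0$. Consider $f_{\tau_0}(K)$, with $K$ taken over all remaining variables. It starts at zero and stays nonnegative. By Lemma 5.1(ii), no variable step increases it, and each of the steps being counted reduces it by at least $\log2$.

A constraint step deletes at most one index of $K$, which cannot increase $f_{\tau_0}(K)$. It then changes $K$ by a matrix of rank at most two, which adds at most $2\log(1+4n\bar M^2W)$. Theorem 5.2, with all variables in $\mathcal X$, gives $\log W=O(\log m\log n)$. The count is therefore $O(m\log m\log n)$.

Let $\mathcal X$ consist of the variables just counted, the variables in mixed steps, and the touched variables with $D_j>\tau_0$. A step on a variable outside $\mathcal X$ is of one of two types:

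- The variable is untouched and has $D_j>\tau_0$. Then the entries change by at most $1$.
- The step has $d\le2\tau_0$. Then the entries change by at most $2\bar M^2\tau_0$.

Theorem 5.2 thus applies with $\tau=2\bar M^2\tau_0$ and $\nu=O(h+m\log m\log n)$. It gives
$$\log W=O\bigl(\log(n\tau_0)+\log m\,[\log(m+h)+\log(2+\log n)]\bigr).$$
Since $\log m\,\log(2+\log n)\le\log^2m+\log^2(2+\log n)=O(\log^2m+\log n)$, the result follows from Lemma 3.2. ∎

Eliminating the large diagonals first, as in [8], is the case $h=0$. The next lemma shows that both Bunch-Parlett algorithms come close enough to this order.

**Lemma 6.2.** *The Bunch-Parlett algorithm touches no variable with $D_j>n\bar M$. The sparse Bunch-Parlett algorithm touches at most $3m^3$ variables with $D_j\ge1$.*

*Proof.* Until a constraint is first used in a pivot, we have $K=0$, $\|F\|_{\max}\le1$, and $\|G\|_{\max}\le n\bar M$. When Bunch-Parlett first uses a constraint, either that constraint has the largest diagonal entry, or all diagonal entries are smaller than the largest off-diagonal entry. In both cases every remaining weight is at most $n\bar M$.

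Now consider a step of the sparse algorithm that touches a variable with $D_j\ge1$ for the first time. Just before the step, this variable has degree between $1$ and $m$, and it passes the $1\times1$ test. The search therefore stops with $r\le m$.

We bound the degree of any constraint $i$ in the accepted pivot. If the pivot is $1\times1$, then $n_i\le m$. If it is $2\times2$ with nonzero diagonals, then (4) gives $n_i-4\le\hat n_{ij}\le2m$.

The remaining case is a $2\times2$ pivot with a zero diagonal. Variables have nonzero diagonals, and a block of $G$ with a zero diagonal is singular. The pivot must therefore consist of a variable and the constraint $i$, with $T_{ii}=0$. Either $n_i\le2$, or $\hat n_{ij}\ge0$ and (4) gives $n_i-1\le2m^2$.

In every case $n_i\le2m^2+4$. Each constraint is eliminated at most once, so at most $m(2m^2+4)\le3m^3$ such variables are touched. ∎

*Proof of Theorem 2.1(c).* The upper bound follows from Lemma 6.2 and Theorem 6.1, with $\tau_0=n\bar M$ and $h=3m^3$.

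For the lower bound, first take a single row of ones and $D=2\sqrt n\,I$. Both algorithms can eliminate all the variables first, which gives $\gamma\ge\sqrt n/2$.

Next let $g(m)$ be the maximum growth factor of Gaussian elimination with complete pivoting on real $m\times m$ matrices. We have $g(m)\ge2$, and Shah and Urschel [12] prove that $\log g(m)\ge c\log^2m$ for some $c>0$ and all large $m$. It remains to show that both algorithms have worst-case growth at least $g(m)$.

Take a completely pivoted matrix with nearly maximal growth, and multiply its $i$th row and column by $(1-\eta)^i$ for a small $\eta>0$. Each pivot is then strictly the largest entry of its reduced matrix, so we may perturb the matrix to a generic one, $A$. Let $D=\epsilon I$ with $\epsilon$ small.

After $2\times2$ pivots that pair the first $t$ constraints with the first $t$ variables, we have
$$G=0,\qquad F=A_{22}-A_{21}U,\qquad K=\epsilon U^TU,\qquad U=A_{11}^{-1}A_{12}.$$
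Bunch-Parlett therefore reproduces complete pivoting on $A$.

For the sparse algorithm, suppose that $p=m-t\ge2$. When $\epsilon$ is small, only pairs consisting of a constraint and a variable can pass the stability tests, and the pair chosen by complete pivoting passes (3). By genericity, all constraints have degree $p$, and all variables have degree $p$ if $t=0$ and $2p-1$ otherwise. All pairs thus have the same cost, and they become eligible together. They meet (4) no later than when $r$ equals the degree of the variables. We break the tie in favor of the pair chosen by complete pivoting. ∎

## 7 The Totally Unimodular Case

For network problems the dependence on $m$ disappears altogether. Let $\vartheta(A)$ be the largest magnitude of an entry in $A$ or in the Schur complement of any nonsingular square submatrix of $A$. A nonzero totally unimodular matrix has $\vartheta(A)=1$.

**Theorem 7.1.** *Every $M$-bounded factorization of (1) has $\gamma\le20\,nM^2\vartheta(A)$.*

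*Proof.* Let $I$ and $J$ be the sets of constraints and variables eliminated so far. Since the reduced matrix does not depend on the order, we may eliminate $J$ first and then $I$. The Cauchy-Binet formula gives
$$F_{ij}=\frac{\sum_B\pi_B\det A_{I,B}\,\det A_{I+i,B+j}}{\sum_B\pi_B(\det A_{I,B})^2},\qquad\pi_B=\prod_{l\in B}D_l^{-1},$$
where $B$ ranges over the subsets of $J$ with $|B|=|I|$, and $i$ and $j$ are ordered last. Thus $F_{ij}$ is a convex combination of entries of Schur complements of $A$, as in the weighted least-squares identity of Ben-Tal and Teboulle [2]. Hence $\|F\|_{\max}\le\vartheta(A)$ at every step.

A variable step does not increase the diagonal of $K$, and it adds at most $\bar M\vartheta(A)$ to the diagonal of $G$. A single constraint step does the same with $G$ and $K$ interchanged. A mixed step has $w\le\vartheta(A)$, so it changes the entries by at most $4\bar M^2\vartheta(A)$. Summing, and using Lemma 3.1, we obtain $\gamma\le(n\bar M+4m\bar M^2)\vartheta(A)\le20nM^2\vartheta(A)$. ∎

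The row of ones shows that order $n$ is attained. Both matrices in Section 4 are totally unimodular, so on this class bounded multipliers reduce the worst-case growth from exponential to linear.

## A Proof of Theorem 5.3

We write $m$ for $m_0$. The matrix $A$ is built from a block bidiagonal pattern of the kind that defeats partial pivoting [15], applied recursively with Hadamard blocks; compare the recursive use of orthogonal blocks in [12]. The new point is that repeated columns with suitable weights let us carry out this unstable elimination with all multipliers at most one.

**The matrix.** Let $H_h$ be the symmetric Sylvester-Hadamard matrix of order $h$. Suppose that $X$ is square, its order is a multiple of $h$, and $\|X\|_{\max}\le1$. Let $H=\frac12I\otimes H_h$ have the same order as $X$, so that $H^2=(h/4)I$. Define the matrix with $s+1$ block rows and columns
$$B(X)=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&0\end{bmatrix}=\left[\begin{array}{cccc|c}I&&&&X\\-H&I&&&0\\&\ddots&\ddots&&\vdots\\&&-H&I&0\\\hline&&&-H&0\end{array}\right].$$
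The blocks of $U=B_{11}^{-1}B_{12}$ are $X,HX,\dots,H^{s-1}X$. Hence
$$\|U\|_{\max}\le2R,\qquad-B_{21}U=H^sX=RX.$$
Put $V=[\,I\ \ U\,]$, and let $L$ consist of the first $s$ block columns of $B(X)$, which we call the *leading* columns. Then $L$ is unit lower trapezoidal, with off-diagonal entries at most $1/2$ in magnitude.

Let $X_0=I_h$ and $X_{l+1}=B(X_l)$. Form $A$ by repeating each column of $X_k$ exactly $20R+p$ times, where
$$p=2Rk\lceil\log_2(40m^2R)\rceil.$$
Since $m\ge48$, $R\ge4$, and $k\le m/2$, there are at most $m^3R^2\le(mR)^3$ columns.

Copies of a column always have identical rows in $Z$. We therefore index $F$ and $K$ by the distinct columns. A weight has no effect on $Z$ until its variable is eliminated, so we may choose it at that time.

**One stage.** Suppose that
$$G=0,\qquad F=cB(X),\qquad\|K\|_2\le c\,\epsilon,\qquad\epsilon\le\frac1{40mR}.$$
We give a $1$-bounded sequence of $1\times1$ pivots that eliminates the constraints in the first $s$ block rows and all copies of the leading columns. It ends with
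$$G=0,\qquad F=cRX,\qquad\|K\|_2\le cR\cdot4m^2R(\epsilon+\eta),\qquad\eta=(40m^2R)^{-k}.\tag{14}$$
By scaling the weights, we may assume that $c=1$. Below, $B=B(X)$, and $K$ denotes the matrix at the start of the stage. Let $Q$ be diagonal, with $Q_{jj}$ equal to the sum of the reciprocal weights of the copies of leading column $j$ eliminated so far.

*Phase 1.* Eliminate $20R$ copies of each leading column, each with weight $2$. At any time in this phase, the three blocks are
$$L\tilde QL^T,\qquad B-L\tilde QK_{1\cdot},\qquad K-K_{\cdot1}\tilde QK_{1\cdot},$$
where $\tilde Q=Q^{1/2}(I+Q^{1/2}K_{11}Q^{1/2})^{-1}Q^{1/2}$.

Put $q=10R$, so that $0\preceq\tilde Q\preceq qI$ and $q\epsilon\le1/(4m)$. Every off-diagonal entry in a pivot column is at most $1+mq\epsilon\le2$ in magnitude, and every pivot has magnitude at least $2$. The phase ends with $Q=qI$.

*Phase 2.* Eliminate the constraints in the first $s$ block rows, in their natural order. Write
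$$\tilde Q/q=(I+qK_{11})^{-1}=C\Lambda C^T,$$
with $C$ unit lower triangular and $\Lambda$ diagonal. This matrix and all its Schur complements have eigenvalues in $[1-q\epsilon,1]$. Therefore $\Lambda_{ii}\ge1/2$, the off-diagonal entries of $C$ are at most $1/(2m)$ in magnitude, and $\|C^{-1}\|_\infty\le2$.

The pivots are $q\Lambda_{ii}\ge5R$. The multipliers for the remaining constraints are the off-diagonal entries of $LC$, which are at most $1/2+m/(2m)=1$ in magnitude. The entries of the pivot rows in the variable positions form the matrix $C^{-1}(V-\tilde QK_{1\cdot})$, so they are at most $2(2R+1)\le5R$ in magnitude. The phase is thus $1$-bounded. It ends with $G=0$ and
$$F=B_{2\cdot}-B_{21}V=[\,0\ \ RX\,].$$

*Phase 3.* The remaining copies of the leading columns now have zero columns in $F$. Eliminating them changes only the third block, which we call $K^+$.

The quadratic form of $K^+$ is a constrained minimum over the eliminated variables:
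$$y^TK^+y=\min\bigl\{\xi^TQ^{-1}\xi+(y+\xi)^TK(y+\xi)\ :\ B_{1\cdot}(y+\xi)=0\bigr\},$$
where $\xi$ is supported on the leading columns. The constraint forces $\xi=-Vy$ on those columns. Hence, at all times in this phase,
$$K^+=V^TQ^{-1}V+\Pi^TK\Pi,\qquad\Pi=\begin{bmatrix}0&-U\\0&I\end{bmatrix}.\tag{15}$$

For a leading column $j$, row $j$ of $K^+$ is $V_{j\cdot}/Q_{jj}$. Give the next copy of this column the weight $2R/Q_{jj}$. Its multipliers are then at most one, and its elimination multiplies $Q_{jj}$ by $1+1/(2R)$. After $p$ copies of each leading column,
$$Q\succeq2^{p/(2R)}I\succeq\eta^{-1}I.$$
Since $\|U\|_2$ and $\|\Pi\|_2$ are at most $2mR$, formula (15) yields (14).

**All stages.** Initially $c=1$ and $\epsilon=0$. By (14) and induction, after $l$ stages we have
$$F=R^lX_{k-l},\qquad\epsilon\le(8m^2R)^l\eta.$$
For $l<k$ the last quantity is at most $1/(40mR)$, so the next stage can be performed. After $k$ stages, $F=R^kI_h$, and hence $\gamma\ge R^k$. ∎
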